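# Optimal control for an elliptic system with arbitrary convex control constraints

Claude

*Autonomous unpublished manuscript*

The semismooth Newton iteration is analysed in function space for linear-quadratic elliptic control problems in dimension $d=2,3$ whose controls take values in an arbitrary closed convex set $K\subset\mathbb R^l$. The projection onto $K$ need not be semismooth. Local convergence with q-order greater than one is proved for almost every desired state, with respect to Gaussian measures of limited smoothness. For $l\le d+1$, local superlinear convergence also holds on a residual set of desired states. An example shows that exceptional desired states exist. A line search makes these results global, and minimization over all previous Newton directions gives global superlinear convergence for every desired state.

*Keywords:* optimal control; convex control constraints; semismooth Newton method; order of convergence; regularization by noise.

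## 1. Introduction

Optimal control problems with pointwise control constraints are commonly solved by applying a generalized Newton method to the projection formula in the optimality system. For bound constraints, local superlinear convergence goes back to Hintermüller *et al.* (2003) and Ulbrich (2003).

For vector-valued controls, the analysis depends on the shape of the constraint set $K$. De Los Reyes & Kunisch (2009) treated a class of affine constraints, and Kunisch & Lu (2013b) treated Euclidean balls. Our starting point is Kunisch & Lu (2013a, Theorem 3.3), who proved local superlinear convergence for convex polygons in $\mathbb R^2$. The abstract theory in Ulbrich (2011) covers sets with a semismooth projection, and these include all semialgebraic convex sets (Bolte *et al.*, 2009). Hinze & Vierling (2012) globalized the method for box constraints by means of the dual functional, and obtained the order $3/2$ under a condition on the almost active sets. Wachsmuth (2026) proved global and superlinear convergence for general strongly convex problems under a second-order semismoothness assumption. Alphonse *et al.* (2025) combine global rates with superlinear convergence under semismoothness.

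All of these superlinear convergence results rest on semismoothness, which for control constraints is inherited from the finite-dimensional projection. For general $K$ this property is not available. Even in the plane the projection can fail to be directionally differentiable (Shapiro, 1994), and Newton's method for a Lipschitz equation can cycle arbitrarily close to the solution (Kummer, 1988). In this paper we show that the method nevertheless converges rapidly for every closed convex set and almost all data. The reason is that the discontinuities of the derivative of the projection are averaged out over the spatial domain.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $\omega\subset\Omega$ be open and nonempty, let $l\ge1$, and put
$$L^2=L^2(\Omega,\mathbb R^l),\qquad U=L^2(\omega,\mathbb R^l),\qquad X=H^2(\Omega,\mathbb R^l)\cap H^1_0(\Omega,\mathbb R^l).$$
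Let $\Lambda$ be a strongly elliptic second-order operator such that $\Lambda$ and $\Lambda^*$ are isomorphisms from $X$ to $L^2$. Denote extension by zero by $\mathcal B:U\to L^2$. Fix $\alpha>0$ and a nonempty closed convex set $K\subset\mathbb R^l$. For $y_d\in L^2$ we study the following problem.

**Problem 1.1**
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad\Lambda y=\mathcal Bu,\quad y\in X,\quad u(x)\in K\ \text{ for a.e. }x\in\omega .$$

Let $P$ be the Euclidean projection onto $\alpha K$, and let $N$ be the Borel null set on which $P$ is not differentiable. Both $P$ and $R=\mathrm{id}-P$ are nonexpansive. Moreover, $P$ is the gradient of the convex function $\psi(z)=\frac12|z|^2-\frac12|R(z)|^2$, so $P'(z)$ is symmetric with spectrum in $[0,1]$ for $z\notin N$. The Newton method uses any fixed Borel map $G:\mathbb R^l\to\mathbb R^{l\times l}$ with
$$G(z)=G(z)^{\mathrm T},\qquad 0\preceq G(z)\preceq I,\qquad G(z)=P'(z)\ \text{ if }z\notin N. \tag{1.1}$$

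**Definition 1.2** $P$ is *Newton differentiable* at $z$ if $|P(z+h)-P(z)-G(z+h)h|=o(|h|)$ as $h\to0$.

This holds everywhere if $P$ is semismooth and $G$ is a selection of its Clarke Jacobian. For general $K$ it can fail on a set of positive measure (Example 4.1). We prove the following results, each for every $K$.

1. For every $l$, the unmodified method converges locally with any q-order below
$$1+\frac{d}{2\sigma+4-d}-\frac d8$$
for almost every $y_d$. Here $y_d$ is distributed according to a Gaussian measure that is admissible with index $\sigma\in(d/2,\,2+d/2)$ in the sense of Definition 2.4. The mean is arbitrary and the variance may be arbitrarily small. The displayed number always exceeds one, and it tends to $1+d/8$ as $\sigma\downarrow d/2$.
2. The method is locally superlinearly convergent if, at almost every point of $\omega$, either $P$ is Newton differentiable at the value of the optimal adjoint state or a rank condition holds. This covers all data in the polygonal case. For $l\le d+1$, and so for all planar sets, it covers a residual set of desired states that has full measure for every nondegenerate Gaussian measure.
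3. With a line search, both statements hold from every initial control. If the search runs over the span of all previous Newton directions, convergence is global and superlinear for every $l$ and every $y_d$.

For the unmodified method, exceptional data do occur (Proposition 4.2). All results concern the undiscretized problem, and we do not claim that the order in item 1 is optimal.

The idea behind item 1 comes from regularization by noise for differential equations, due to Davie (2007) and developed by Catellier & Gubinelli (2016). See also Shaposhnikov (2016) for the use of metric entropy, Gerencsér (2020) for differentiable noise and Bechtold *et al.* (2023) for random fields. We are not aware of an earlier application to Newton's method. The genericity proof in item 2 adapts the absolute continuity criterion of Bouleau & Hirsch (1991). The subspace search in item 3 is a known device (Narkiss & Zibulevsky, 2005), and its analysis uses compactness in the spirit of Winther (1980).

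Section 2 contains the estimates for the linearization error in the optimality system. The convergence theorems are proved in Section 3, and Section 4 gives two examples.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and inner products over $\Omega$ or $\omega$, and $|E|$ for Lebesgue measure. Restrictions to $\omega$ are not indicated. The norm $\|p\|_X=\|\Lambda^*p\|$ is equivalent to the $H^2$ norm. Since $d\le3$, the space $H^2(\Omega)$ is an algebra and embeds in $C^{0,1/2}(\bar\Omega)$. A Gaussian measure is nondegenerate if its covariance is injective.

## 2. Optimality system

The operator $S=\Lambda^{-1}\mathcal B:U\to L^2$ is compact, and $S^*=\mathcal B^*\Lambda^{-*}$. We call $\Lambda^{-*}(y_d-Su)$ the adjoint state of a control $u\in U$. By strong convexity, Problem 1.1 has a unique solution, and $y_d\mapsto u_*$ is Lipschitz continuous from $L^2$ to $U$. The solution is characterized by
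$$\Lambda y_*=\mathcal Bu_*,\qquad\Lambda^*p_*=y_d-y_*,\qquad\alpha u_*=P(p_*)\ \text{ in }\omega. \tag{2.1}$$
The multiplier of the constraint is $R(p_*)=p_*-\alpha u_*$. Our task is to estimate the remainder
$$r(p,\bar p)=P(p)-P(\bar p)-G(p)(p-\bar p)\in U,$$
which satisfies $|r(p,\bar p)|\le2|p-\bar p|$ pointwise. We first show that $G$ varies little along the normal rays of $\alpha K$.

**Lemma 2.1** For $t\ge0$ let $T_t(z)=z+tR(z)$. Then $T_t(z)\in N$ if and only if $z\in N$. For $z\notin N$ we have $|G(T_t(z))-G(z)|\le t$ in the spectral norm.

*Proof.* The projection is constant on normal rays. Hence $P\circ T_t=P$, and $T_t$ has the Lipschitz inverse $\mathrm{id}-\frac t{1+t}R$. If $z\notin N$, then $T_t$ has an invertible derivative at $z$. Therefore $T_t^{-1}$, and with it $P=P\circ T_t^{-1}$, is differentiable at $T_t(z)$. The converse follows by exchanging $T_t$ and $T_t^{-1}$. The chain rule gives $G(z)=G(T_t(z))\,(I+t(I-G(z)))$, which implies the estimate. □

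Let $\omega_*$ be the set of $x\in\omega$ at which the vectors $\partial_1p_*(x),\dots,\partial_dp_*(x),R(p_*(x))$ span $\mathbb R^l$. We consider the condition
$$P\text{ is Newton differentiable at }p_*(x)\text{ for a.e. }x\in\omega\setminus\omega_*. \tag{T}$$
It asks nothing of $P$ on $\omega_*$. Two standard approximation results will be used.

* **(A1)** On a relatively compact open subset of its domain, an $H^1_{\rm loc}$ function agrees with a $C^1$ function, together with its first derivatives, outside a set of arbitrarily small measure (Evans & Gariepy, 1992, Section 6.6).
* **(A2)** If $h_n\to0$ in $H^1_0(\Omega)$, there are $\tilde h_n\to0$ in $W^{1,\infty}(\Omega)$ with $|\{h_n\ne\tilde h_n\}|\to0$ (Acerbi & Fusco, 1988).

**Lemma 2.2** If (T) holds, then $\|r(p_*+h,p_*)\|=o(\|h\|_X)$ as $h\to0$ in $X$.

*Proof.* Let $0\neq h_n\to0$ in $X$.

*Step 1.* We claim that
$$p_*\notin N\ \text{ a.e. on }\omega_*,\qquad G(p_*+h_n)\to G(p_*)\ \text{ in measure on }\omega_*. \tag{2.2}$$
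By (A1) and (A2), it suffices to prove this when $p_*$ is replaced by an arbitrary $C^1$ function and $h_n\to0$ in $W^{1,\infty}$. Then $\omega_*$ is open, and it suffices to prove (2.2) near each $x_0\in\omega_*$.

The $l\times(d+1)$ matrix $A=[Dp_*(x_0)\,|\,R(p_*(x_0))]$ is surjective. Add rows $A'$, if necessary, to obtain an invertible square matrix. Put $p_n=p_*+h_n$ and $p_\infty=p_*$. Let $B$ be the ball of radius $\tau$ about $x_0$, and define
$$F_n(x,t)=T_t(p_n(x))\qquad\text{on }D=B\times(0,\tau).$$
Then
$$F_n(x,t)-A(x,t)=\big(p_n(x)-Dp_*(x_0)x\big)+t\big(R(p_n(x))-R(p_*(x_0))\big).$$
The Lipschitz constant of the right-hand side on $D$ is as small as we wish if $\tau$ is small and $n_0\le n\le\infty$ with $n_0$ large. Fix $\tau$ and $n_0$ so that the maps $(F_n,A')$ are bi-Lipschitz on $D$, uniformly in $n\ge n_0$. Their images are uniformly bounded, and so
$$|D\cap F_n^{-1}(E)|\le C|E|\qquad\text{for all Borel sets }E\subset\mathbb R^l,\quad n_0\le n\le\infty. \tag{2.3}$$
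Taking $E=N$ and using Lemma 2.1, we find that $p_n\notin N$ a.e. in $B$.

Next approximate $G$ by continuous functions, in $L^1$ of a ball containing all the images $F_n(D)$. Since $F_n\to F_\infty$ uniformly, (2.3) gives $G\circ F_n\to G\circ F_\infty$ in $L^1(D)$. Averaging the estimate of Lemma 2.1 over $t\in(0,s)$, with $s<\tau$, yields
$$\int_B|G(p_n)-G(p_*)|\,dx\le2s|B|+\frac1s\int_D|G\circ F_n-G\circ F_\infty|\,dx\,dt .$$
Letting $n\to\infty$ and then $s\to0$ proves (2.2).

*Step 2.* We return to the original $p_*$ and $h_n$. The functions $|r(p_*+h_n,p_*)|/\|h_n\|_\infty$ are bounded by $2$. By (T) they tend to zero a.e. on $\omega\setminus\omega_*$. On $\omega_*$ they tend to zero in measure, by (2.2) and the identity
$$r(p_*+h_n,p_*)=\big(P(p_*+h_n)-P(p_*)-P'(p_*)h_n\big)+\big(G(p_*)-G(p_*+h_n)\big)h_n .$$
Dominated convergence and $\|h_n\|_\infty\le C\|h_n\|_X$ complete the proof. □

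**Lemma 2.3** Let $l\le d+1$. There is a dense $G_\delta$ set $\mathcal Y\subset L^2$, of full measure for every nondegenerate Gaussian measure, such that (T) holds for all $y_d\in\mathcal Y$.

*Proof.* Write $Jp=(p,Dp)$, with values in $\mathbb J=\mathbb R^l\times\mathbb R^{l\times d}$. The set
$$Z=\{(z,A)\in\mathbb J:\ z\notin\operatorname{int}(\alpha K),\ \operatorname{rank}[A\,|\,R(z)]<l\}$$
is closed. It is also null. Indeed, $\partial(\alpha K)$ is null, and for $z\notin\alpha K$ some $l\times l$ minor is a nonzero polynomial in $A$, because $R(z)\ne0$ and $l-1\le d$.

Let $\mathcal Y$ be the zero set of the function
$$y_d\mapsto|\{x\in\omega:Jp_*(x)\in Z\}|.$$
This function is upper semicontinuous, so $\mathcal Y$ is a $G_\delta$ set. Since $P$ is the identity in the interior of $\alpha K$, condition (T) holds on $\mathcal Y$. It remains to prove $\gamma(\mathcal Y)=1$ for every nondegenerate Gaussian measure $\gamma$, which also gives density.

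A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable $\gamma$-a.e. (Phelps, 1978). At a point where $y_d\mapsto u_*$ is Gâteaux differentiable, we have $\Lambda^*p_*'=I-Su_*'$. This operator is injective, because $y_d=\Lambda^*p_*+\alpha^{-1}SP(p_*)$ is a Lipschitz function of $p_*$. By the Fredholm alternative it is onto.

Let $(e_i)$ be an orthonormal eigenbasis of the covariance of $\gamma$. The functions $\varphi_i=p_*'(y_d)e_i$ then span a dense subspace of $X$. It follows that the vectors $J\varphi_i(x)$ span $\mathbb J$ for a.e. $x$. To see this, choose countably many $\phi\in C_c^\infty(\Omega,\mathbb R^l)$ whose jets $J\phi(x)$ span $\mathbb J$ at every $x\in\Omega$. Each $J\phi$ is an a.e. limit of linear combinations of the $J\varphi_i$, and subspaces of $\mathbb J$ are closed.

We define point values as limits of averages over balls, so that they are jointly measurable in $(x,y_d)$. By Fubini's theorem, it suffices to show that each set
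$$E_n=\{(x,y_d):\ Jp_*(x)\in Z,\ \ J\varphi_1(x),\dots,J\varphi_n(x)\text{ span }\mathbb J\}$$
is null for $dx\otimes\gamma$. The first $n$ coordinates $\theta\in\mathbb R^n$ of $y_d$ have a density and are independent of the others. For almost every value of the other coordinates, $f(x,\theta)=Jp_*(x)$ belongs to $H^1_{\rm loc}(\Omega\times\mathbb R^n)$ and satisfies $\partial_{\theta_i}f=J\varphi_i$ a.e., since $\theta\mapsto p_*\in X$ is Lipschitz. Almost everywhere on the corresponding section of $E_n$, we have $f\in Z$ and $Df$ is surjective. Preimages of null sets under $C^1$ submersions are null, so this section is null by (A1). □

For $l>d+1$ the set $\omega_*$ is empty. We now give a second argument, which applies to all $l$ and yields a rate.

**Definition 2.4** Let $d/2<\sigma<2+d/2$. A nondegenerate Gaussian measure on $L^2$, with any mean and with covariance $Q$, is *admissible with index $\sigma$* if for all $\phi\in C_c^\infty(\Omega,\mathbb R^l)$ we have $\Lambda^*\phi\in\operatorname{range}Q^{1/2}$ and
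$$\|Q^{-1/2}\Lambda^*\phi\|\le C\|\phi\|_{H^2}^{1-\sigma/4}\|\phi\|_{H^6}^{\sigma/4}. \tag{2.4}$$
We set
$$\beta=\sigma+2-\frac d2\in(2,4),\qquad\kappa_0=\frac d{2\beta}-\frac d8\in\Big(0,\frac d8\Big).$$

**Remark 2.5** Let $(\lambda_i,e_i)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$ in $L^2$, and let the $\zeta_i$ be independent standard normal variables. If the coefficients of $\Lambda$ are smooth on $\bar\Omega$, then the law of
$$y_d=y_0+\varepsilon\sum_i\lambda_i^{-\sigma/2}\zeta_ie_i$$
is admissible for all $y_0\in L^2$ and $\varepsilon>0$. The series converges by Weyl's law, and (2.4) follows from
$$\|(-\Delta)^{\sigma/2}v\|\le\|v\|^{1-\sigma/4}\|\Delta^2v\|^{\sigma/4}$$
with $v=\Lambda^*\phi$. For general $\Lambda$, apply the isomorphism $\Lambda^*(-\Delta)^{-1}$ of $L^2$ to the series. The same inequality with $v=-\Delta\phi$ then gives (2.4). Thus admissible measures of every index exist for every $\Lambda$.

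For the rest of this section, $y_d$ is random with an admissible law. Put $w=\Lambda^{-*}y_d$, and for $M>0$ let
$$\mathcal V_M=\{\Lambda^{-*}Su:\|u\|\le M\},\qquad\mathcal P_M=w+\mathcal V_M .$$
The convex set $\mathcal P_M$ consists of the adjoint states of the controls of norm at most $M$. Let $\mathcal W$ be the unit ball of the scalar space $H^2(\Omega)\cap H^1_0(\Omega)$, and define
$$[f]=\sup_{\phi\in\mathcal W}\Big|\int_\omega f\phi\,dx\Big| .$$
The algebra property gives
$$[fh]\le C[f]\,\|h\|_{H^2}. \tag{2.5}$$

Let $\mathcal H(E,t)$ be the logarithm of the least number of balls of radius $t$ in $C(\bar\Omega)$ needed to cover $E$. Birman & Solomjak (1967) proved that $\mathcal H(E,t)\le Ct^{-d/2}$ for bounded sets $E\subset H^2(\Omega)$. Consequently
$$\mathcal H(\mathcal W,t)\le Ct^{-d/2},\qquad\mathcal H(\mathcal V_M,t)\le C_Mt^{-d/4}. \tag{2.6}$$
For the second bound, cover $\{Su:\|u\|\le M\}$ by $\exp(C_Ms^{-d/2})$ balls of radius $s$ in $L^2$. The image of each ball under $\Lambda^{-*}$ is a ball of radius $s$ in $X$, which is covered by $\exp(Cs^{-d/2})$ uniform balls of radius $s^2$. Now take $s=t^{1/2}$.

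Let $\Gamma_a$ denote the centred Gaussian density on $\mathbb R^l$ with covariance $a^2I$.

**Lemma 2.6** For each $M$ there are $c_0,C>0$ with the following property. If $\delta,\tau\in(0,1]$ and $f\in C^1(\mathbb R^l)$ satisfies $|f|\le1$ and $|\nabla f|\le1/\delta$, then
$$\mathbb E\sup_{p\in\mathcal P_M}[f(p)]\le C\big(\tau^{d/2}\delta^{-d/8}+\|f*\Gamma_a\|_\infty\big),\qquad a=c_0\tau^\beta .$$

*Proof.* *Step 1: localization.* For $i\in\mathbb Z^d$ let $\Omega_i=\tau(i+[0,1)^d)$. Choose $\chi\in C_c^\infty((-\frac12,\frac32)^d)$ equal to one on $[0,1]^d$, and set $\chi_i(x)=\chi(x/\tau-i)$.

If $\operatorname{supp}\chi_i\not\subset\Omega$, then $\Omega_i\cap\Omega$ lies in a boundary strip of width $C\tau$. The strip has measure at most $C\tau$, and $|\phi|\le C\tau^{1/2}$ on it for $\phi\in\mathcal W$. These cubes therefore contribute at most $C\tau^{3/2}\le C\tau^{d/2}$ to $[f(p)]$.

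Divide the remaining indices into $2^d$ classes according to the parities of their entries. It suffices to treat one class $\mathcal I$. It has at most $C\tau^{-d}$ elements, and the functions $\chi_i$, $i\in\mathcal I$, have disjoint supports.

*Step 2: independent variables.* For $b=(b_i)\in(\mathbb R^l)^{\mathcal I}$ we have $\|\sum b_i\chi_i\|_{H^m}\le C\tau^{d/2-m}|b|$ for $m=2,6$. Hence (2.4) gives
$$\Big\|Q^{-1/2}\Lambda^*\sum b_i\chi_i\Big\|\le C\tau^{-\beta}|b| .$$
For a sufficiently small $c_0$, the operator $\mathcal Ab=a\Lambda^*\sum b_i\chi_i$ thus satisfies $\|Q^{-1/2}\mathcal A\|\le1$. So $Q-\mathcal A\mathcal A^*$ is nonnegative and of trace class, and is therefore the covariance of a Gaussian measure. Since the assertion depends only on the law of $w$, we may assume that
$$w=w'+a\sum_{i\in\mathcal I}\zeta_i\chi_i ,$$
where the $\zeta_i$ are independent standard normal vectors in $\mathbb R^l$, independent of $w'$. On $\Omega_i$ we have $w=w'+a\zeta_i$.

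*Step 3: chaining.* Condition on $w'$, and write $\mathbb E'$ for the conditional expectation. For $(v,\phi)\in\mathcal V_M\times\mathcal W$ put
$$Y_i(v,\phi)=\int_{\Omega_i\cap\omega}f(w'+a\zeta_i+v)\,\phi\,dx .$$
These processes are independent, and
$$\Big|\sum_i\mathbb E'Y_i\Big|\le\int_\omega|(f*\Gamma_a)(w'+v)|\,|\phi|\,dx\le C\|f*\Gamma_a\|_\infty .$$
Each $Y_i$ is Lipschitz with constant $C\tau^d$ for the bounded metric
$$\varrho\big((v,\phi),(\tilde v,\tilde\phi)\big)=\|\phi-\tilde\phi\|_\infty+\min\{1,\|v-\tilde v\|_\infty/\delta\}.$$
By Hoeffding's inequality, $\sum_i(Y_i-\mathbb E'Y_i)$ has sub-Gaussian increments with respect to $C\tau^{d/2}\varrho$. This process has continuous paths and vanishes at $\phi=0$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds its expected supremum by the integral of the square root of the metric entropy. By (2.6),
$$\mathbb E'\sup_{v,\phi}\Big|\sum_i(Y_i-\mathbb E'Y_i)\Big|\le C\tau^{d/2}\int_0^C\big(t^{-d/4}+(\delta t)^{-d/8}\big)\,dt\le C\tau^{d/2}\delta^{-d/8},$$
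where we used $d<4$. The constants do not depend on $w'$, and the lemma follows. □

The next lemma is the main step. Its exceptional event does not depend on the adjoint states involved, so it applies to Newton iterates, although these depend on $y_d$.

**Lemma 2.7**

(i) Let $E\subset\mathbb R^l$ be a Borel null set. Almost surely, $|\{x\in\omega:p(x)\in E\}|=0$ for all $M$ and all $p\in\mathcal P_M$.

(ii) Let $g:\mathbb R^l\to\mathbb R$ be bounded and Borel. Almost surely, for all $M$ and all $\kappa\in(0,\kappa_0)$ there is $C$ such that
$$[g(p)-g(\bar p)]\le C\|p-\bar p\|_X^\kappa\qquad\text{for all }p,\bar p\in\mathcal P_M .$$

*Proof.* By countability we may fix $M$ and $\kappa$. Choose $\kappa_1\in(\kappa,\kappa_0)$, define $\theta\in(0,1)$ by $\theta d/(2\beta)-d/8=\kappa_1$, and take an integer $m\ge1/(1-\theta)$. Let $\rho\in C_c^\infty(\mathbb R^l)$ have integral one and vanishing moments of orders $1,\dots,m-1$. Write $\rho_\delta=\delta^{-l}\rho(\cdot/\delta)$ and $\delta_j=2^{-j}$. For a Borel function $g$ with $|g|\le1$, put
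$$g_j=g*\rho_{\delta_j}\quad(j\ge0),\qquad f_j=g_j-g_{j-1}\quad(j\ge1).$$

Each of the functions $f=f_j$ and $f=\delta_j\partial_if_j$ has the form $g*k_{\delta_j}$, where $k\in C_c^\infty$ is independent of $j$ and its moments of orders $0,\dots,m-1$ vanish. Hence $|f|\le C$ and $|\nabla f|\le C/\delta_j$. Taylor's formula gives
$$\|f*\Gamma_a\|_\infty\le\|k_{\delta_j}*\Gamma_a\|_{L^1}\le C\delta_j^m\|D^m\Gamma_a\|_{L^1}\le C(\delta_j/a)^m .$$
Apply Lemma 2.6 with $\delta=\delta_j$ and $\tau=\delta_j^{\theta/\beta}$, so that $a=c_0\delta_j^\theta$. For
$$\Xi_j=\sup_{p\in\mathcal P_M}\Big([f_j(p)]+\delta_j\sum_{i=1}^l[(\partial_if_j)(p)]\Big)$$
we obtain
$$\mathbb E\,\Xi_j\le C\big(\delta_j^{\kappa_1}+\delta_j^{m(1-\theta)}\big)\le C\delta_j^{\kappa_1}, \tag{2.7}$$
with $C$ independent of $g$ and $j$. The suprema here and below are lower semicontinuous functions of $w$, and hence measurable.

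(i) Fix $\phi_0\in\mathcal W$ positive in $\Omega$, for instance a multiple of the first Dirichlet eigenfunction. Let $O\subset\mathbb R^l$ be open, and let $g$ be continuous with $0\le g\le1_O$. For every $n$ we have $g=g_n+\sum_{j>n}f_j$ everywhere, with bounded partial sums, and $|g_n|\le C\delta_n^{-l}|O|$. Thus (2.7) gives
$$\mathbb E\sup_{p\in\mathcal P_M}\int_\omega g(p)\phi_0\,dx\le C\big(\delta_n^{-l}|O|+\delta_n^{\kappa_1}\big).$$
By monotone convergence the same bound holds for $g=1_O$. Now choose open sets $O_\nu\supset E$ with $|O_\nu|\to0$. Letting $\nu\to\infty$ and then $n\to\infty$, we see that the expectations of
$$\sup_{p\in\mathcal P_M}\int_\omega1_{O_\nu}(p)\phi_0\,dx$$
tend to zero. The infimum of these variables over $\nu$ therefore vanishes almost surely, which proves (i).

(ii) We may assume $|g|\le1$. The set on which $g_j$ does not converge to $g$ is null. By (i), almost surely,
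$$g(p)=g_0(p)+\sum_{j\ge1}f_j(p)\quad\text{a.e. in }\omega,\qquad\text{for all }p\in\mathcal P_M,$$
with bounded partial sums. By (2.7), $\sum_j\delta_j^{-\kappa}\Xi_j$ has finite expectation. So, almost surely, $\Xi_j\le C\delta_j^\kappa$ for all $j$, with $C$ depending on $y_d$.

Let $p,\bar p\in\mathcal P_M$ and put $\varepsilon=\|p-\bar p\|_X$, which is bounded in terms of $M$. Clearly $[f_j(p)-f_j(\bar p)]\le2\Xi_j$. Integrating $\nabla f_j$ along the segment from $\bar p$ to $p$, which lies in $\mathcal P_M$, and using (2.5), we also get the bound $C\Xi_j\varepsilon/\delta_j$. Since $g_0$ is Lipschitz and $0<\kappa<1$,
$$[g(p)-g(\bar p)]\le C\varepsilon+C\sum_{j\ge1}\delta_j^\kappa\min\{1,\varepsilon/\delta_j\}\le C\varepsilon^\kappa .\qquad\square$$

**Proposition 2.8** Almost surely, the following statements hold for all $M$ and all $\kappa\in(0,\kappa_0)$. There is $C$ such that
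$$\|Sr(p,\bar p)\|\le C\|p-\bar p\|_X^{1+\kappa}\qquad\text{for all }p,\bar p\in\mathcal P_M. \tag{2.8}$$
Moreover, for each $\bar p\in\mathcal P_M$,
$$\|r(p,\bar p)\|=o(\|p-\bar p\|_X)\qquad\text{as }p\to\bar p\text{ in }X,\ p\in\mathcal P_M. \tag{2.9}$$

*Proof.* Apply Lemma 2.7(i) to $N$, and Lemma 2.7(ii) to the entries of $G$ and to their squares. Let $h=p-\bar p$ and $p_t=\bar p+th$. By Fubini's theorem, $p_t(x)\notin N$ for a.e. $(x,t)\in\omega\times(0,1)$. Therefore
$$r(p,\bar p)=\int_0^1\big(G(p_t)-G(p)\big)h\,dt\qquad\text{a.e. in }\omega. \tag{2.10}$$
Since $\|Sr\|=\sup_{\|\phi\|_X\le1}\int_\omega r\cdot\phi\,dx$, estimate (2.8) follows from (2.5) and Lemma 2.7(ii).

Now let $\bar p_n\to\bar p$ in $X$ with $\bar p_n\in\mathcal P_M$, and let $g$ be an entry of $G$. The sequences $g(\bar p_n)$ and $g(\bar p_n)^2$ are bounded. By Lemma 2.7(ii), they converge weakly in $L^2(\omega)$ to $g(\bar p)$ and $g(\bar p)^2$. Testing the second with the constant one gives $\|g(\bar p_n)\|\to\|g(\bar p)\|$, so the first converges strongly. Thus $\sup_t\|G(p_t)-G(p)\|\to0$ as $p\to\bar p$ within $\mathcal P_M$. Together with (2.10) and $\|h\|_\infty\le C\|h\|_X$, this proves (2.9). □

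## 3. Semismooth Newton algorithm

Given $p\in X$, the Newton step for (2.1) determines $(y^+,p^+,u^+)\in X\times X\times U$ from the linear system
$$\Lambda y^+=\mathcal Bu^+,\qquad\Lambda^*p^+=y_d-y^+,\qquad\alpha u^+=P(p)+G(p)(p^+-p). \tag{3.1}$$

**Algorithm 1**

1. Choose $p^0\in X$ and set $k=0$.
2. Let $(y^{k+1},p^{k+1},u^{k+1})$ solve (3.1) with $p=p^k$.
3. Increase $k$ by one and return to step 2.

For a polygon, with $G$ given by the derivatives of the affine pieces of $P$, this is the algorithm of Kunisch & Lu (2013a). Their multiplier term $M^{\mathrm T}\vec\lambda^k$ equals $p^k-\alpha u^k$.

**Lemma 3.1** System (3.1) has a unique solution. With $r=r(p,p_*)$ and $C$ independent of $p$,
$$\|p^+-p_*\|_X\le\alpha^{-1}\|Sr\|, \tag{3.2}$$
$$\|y^+-y_*\|_{H^2}+\|p^+-p_*\|_{H^2}+\|u^+-u_*\|\le C\|r\|\le2C\|p-p_*\|. \tag{3.3}$$

*Proof.* In terms of $\xi^+=\Lambda^*p^+$, the system is equivalent to
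$$\xi^+-y_d+\alpha^{-1}S\big(P(p)+G(p)(S^*\xi^+-p)\big)=0. \tag{3.4}$$
By (1.1), $A(p)=\alpha^{-1}SG(p)S^*$ is self-adjoint and nonnegative, so (3.4) is uniquely solvable. Let $\xi_*=\Lambda^*p_*$. Subtracting $\xi_*-y_d+\alpha^{-1}SP(p_*)=0$ gives
$$(I+A(p))(\xi^+-\xi_*)=-\alpha^{-1}Sr,$$
and (3.2) follows. Estimate (3.3) then follows from $\alpha(u^+-u_*)=r+G(p)(p^+-p_*)$ and the state equation. □

We can now prove the main result. For $k\ge1$ set
$$E_k=\|y^k-y_*\|_{H^2}+\|p^k-p_*\|_{H^2}+\|u^k-u_*\| .$$
We say that Algorithm 1 *converges locally superlinearly* if $E_k\to0$ and $E_{k+1}=o(E_k)$ whenever the $L^2$ distance $\|p^0-p_*\|$ is sufficiently small.

**Theorem 3.2** Let $K\subset\mathbb R^l$ be any nonempty closed convex set, and let $G$ satisfy (1.1).

(a) If (T) holds, then Algorithm 1 converges locally superlinearly. This is the case for every $y_d$ if $P$ is everywhere Newton differentiable, and for every $y_d$ in the set $\mathcal Y$ of Lemma 2.3 if $l\le d+1$.

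(b) Let $l$ be arbitrary, and let $\gamma$ be admissible with index $\sigma$. For $\gamma$-almost every $y_d$, Algorithm 1 converges locally superlinearly. Moreover, for such $y_d$ and every
$$0<\kappa<\frac d{2\sigma+4-d}-\frac d8,$$
there is a constant $C$, depending on $y_d$ and $\kappa$, such that
$$\|p^{k+1}-p_*\|_{H^2}\le C\|p^k-p_*\|_{H^2}^{1+\kappa}\qquad\text{for all }k\ge1, \tag{3.5}$$
provided that $\|p^0-p_*\|$ is sufficiently small.

*Proof.* (a) By (3.3), $E_1\le C\|p^0-p_*\|$. By Lemma 2.2, the left-hand side of (3.3) is $o(\|p-p_*\|_X)$ as $p\to p_*$ in $X$. If $E_1$ is small, induction gives $E_{k+1}\le E_k/2$ for all $k\ge1$, and then $E_{k+1}=o(E_k)$. The two special cases follow from the definition of (T) and from Lemma 2.3.

(b) Fix $y_d$ for which Proposition 2.8 holds, and let $M=\|u_*\|+1$. For $k\ge1$ the function $p^k$ is the adjoint state of $u^k$, so $E_k\le1$ implies $p^k\in\mathcal P_M$. The induction in (a) therefore applies with (2.9) in place of Lemma 2.2. In particular, $p_*$ and all $p^k$ with $k\ge1$ lie in $\mathcal P_M$. Estimates (3.2) and (2.8) now give (3.5). □

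**Remark 3.3** For a polygon, $P$ is everywhere Newton differentiable. Thus (a) contains Theorem 3.3 of Kunisch & Lu (2013a), with the multiplier written as $p-\alpha u$. In case (b), estimates (3.3) and (3.5) show that $E_k\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ steps as $\varepsilon\to0$. The exceptional sets may depend on $K$, $\alpha$, $\Lambda$ and $\omega$.

For global convergence we use the dual functional, as do Hinze & Vierling (2012) and Wachsmuth (2026):
$$\Phi(\xi)=\frac12\|\xi-y_d\|^2+\frac1\alpha\int_\omega\psi(S^*\xi)\,dx,\qquad\nabla\Phi(\xi)=\xi-y_d+\frac1\alpha SP(S^*\xi).$$
It is strongly convex on $L^2$ with modulus one, and its minimizer is $\xi_*$. Its gradient is Lipschitz with constant $L=1+\|S\|^2/\alpha$.

**Algorithm 2**

1. Choose any $u^0\in U$, let $p^0$ be its adjoint state, and set $\xi^0=\Lambda^*p^0$ and $k=0$.
2. Solve (3.1) with $p=p^k$, and set $s^k=\Lambda^*p^+-\xi^k$.
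3. Let $\xi^{k+1}$ minimize $\Phi$ over $\{\xi^k+ts^k:0\le t\le1\}$ (*line search*) or over $\xi^0+\operatorname{span}\{s^0,\dots,s^k\}$ (*subspace search*). The same variant is used in every step.
4. Set $p^{k+1}=\Lambda^{-*}\xi^{k+1}$, increase $k$ by one and return to step 2.

Steps 3 and 4 require no further solution of a differential equation, because the functions $\Lambda^{-*}s^j$ are known from step 2. The subspace search does require the solution of a convex problem in at most $k+1$ variables.

**Theorem 3.4** Let $K\subset\mathbb R^l$ be any nonempty closed convex set, and let $G$ satisfy (1.1). For every $y_d$ and $u^0$, both variants of Algorithm 2 satisfy $p^k\to p_*$ in $X$. Moreover, the following statements hold.

(a) With the line search, the convergence is q-superlinear whenever (T) holds.

(b) Let $\gamma$ be admissible. With the line search, (3.5) holds for $\gamma$-almost every $y_d$, every $u^0$ and every $\kappa\in(0,\kappa_0)$, with $C$ depending also on $u^0$.

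(c) With the subspace search, the convergence is q-superlinear for every $y_d$.

*Proof.* Let $g^k=\nabla\Phi(\xi^k)$. We may assume $g^k\ne0$ for all $k$, since otherwise the solution has been reached. Equation (3.4) reads
$$(I+A(p^k))s^k=-g^k,\qquad I\preceq I+A(p^k)\preceq LI .$$
Hence $-(g^k,s^k)\ge\max\{\|s^k\|^2,\|g^k\|^2/L\}$. Both search sets contain $\xi^k+s^k/L$, and so
$$\Phi(\xi^{k+1})\le\Phi(\xi^k)+\frac{(g^k,s^k)}L+\frac{\|s^k\|^2}{2L}\le\Phi(\xi^k)-\frac{\|g^k\|^2}{2L^2}.$$
Since $\|g^k\|^2\ge2(\Phi(\xi^k)-\Phi(\xi_*))$, the gap $\Phi(\xi^k)-\Phi(\xi_*)$ is multiplied by at most $1-L^{-2}$ in each step. Thus $\xi^k\to\xi_*$, that is, $p^k\to p_*$ in $X$.

Both search sets also contain $\xi^k+s^k$. Comparing the values of $\Phi$ gives
$$\|\xi^{k+1}-\xi_*\|\le\sqrt L\,\|\xi^k+s^k-\xi_*\|. \tag{3.6}$$

(a) Combine (3.6), (3.2) and Lemma 2.2.

(b) By (3.3), the controls $u^+$ computed in step 2 form a bounded sequence. By induction, each $p^k$ is the adjoint state of a convex combination of these controls and $u^0$. Hence $p_*$ and all $p^k$ lie in one set $\mathcal P_M$. Now combine (3.6), (3.2) and (2.8).

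(c) Put $n_k=g^k/\|g^k\|$ and $v_k=-s^k/\|g^k\|$. Then $\|v_k\|\le1$ and $n_k-v_k=A(p^k)v_k$. We claim that $v_k\rightharpoonup0$.

Take any subsequence along which $v_k\rightharpoonup v$ and $n_k\rightharpoonup n$. Optimality in the subspace search gives $(n_j,v_k)=0$ for $j>k$. Letting $j\to\infty$ and then $k\to\infty$, we find $(n,v)=0$. Since $S$ is compact, $n_k-v_k=\alpha^{-1}SG(p^k)S^*v_k$ converges strongly along the subsequence. Therefore
$$0\le\lim\,(A(p^k)v_k,v_k)=(n-v,v)=-\|v\|^2,$$
which proves the claim.

Compactness of $S^*$ now gives $\|S^*s^k\|=o(\|g^k\|)$. By the Newton equation,
$$\nabla\Phi(\xi^k+s^k)=\alpha^{-1}S\big(P(p^k+S^*s^k)-P(p^k)-G(p^k)S^*s^k\big).$$
Using strong convexity and $\|g^k\|\le L\|\xi^k-\xi_*\|$, we conclude that
$$\|\xi^k+s^k-\xi_*\|\le\|\nabla\Phi(\xi^k+s^k)\|\le2\alpha^{-1}\|S\|\,\|S^*s^k\|=o(\|\xi^k-\xi_*\|).$$
The assertion follows from (3.6). □

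## 4. Examples

The first example shows that the points where $P$ is not Newton differentiable cannot be discarded as a null set.

**Example 4.1** Let $(q_i)$ enumerate the rationals, and let $K\subset\mathbb R^2$ be the epigraph of the convex function
$$t\mapsto\sum_i2^{-i}(|t-q_i|-|q_i|).$$
The corners of $K$ are dense in its boundary. The image under $P$ of an open ball outside $\alpha K$ is connected, so it is a single point or contains a corner. In the second case the ball meets the interior of the normal cone attached at that corner. In both cases $P$ is constant on a smaller ball. Thus $G=0$ on a dense open subset $O$ of $\mathbb R^2\setminus\alpha K$.

On the other hand, $P$ is Lipschitz and nonconstant on the connected open set $\mathbb R^2\setminus\alpha K$. So $P'(z)$ exists and is nonzero on a subset of positive measure. For such $z$, choose a unit vector $e$ with $P'(z)e\ne0$, and choose $h_n\to0$ with $z+h_n\in O$ and $h_n/|h_n|\to e$. Then
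$$\frac{P(z+h_n)-P(z)-G(z+h_n)h_n}{|h_n|}\to P'(z)e\ne0 .$$
Newton differentiability therefore fails on a set of positive measure, for every $G$ satisfying (1.1). Both parts of Theorem 3.2 apply to this set $K$.

The second example shows that Theorem 3.2 cannot be extended to all desired states, even for $l=2$ and smooth data. Like the example of Shapiro (1994), it uses a polygon with infinitely many vertices, and the cycles resemble those of Kummer (1988). Let $t_n=1/n!$ and $a_n^\pm=(\pm t_n,-t_n^2)$ for $n\ge1$, and let $K$ be the closed convex hull of these points.

**Proposition 4.2** For this set $K$, let $\Lambda=-\Delta$ and $\bar\omega\subset\Omega$. For every sufficiently small $\alpha$ there is $y_d\in C_c^\infty(\Omega,\mathbb R^2)$ such that Algorithm 1 has cycles of length two in every $H^2$ neighbourhood of $p_*$.

*Proof.* Let $\vartheta=(-\Delta)^{-2}1_\omega$, where $(-\Delta)^{-1}$ is the Dirichlet solution operator. This function is continuous, and it is positive on $\bar\omega$ by the maximum principle. Let $\alpha<\frac12\min_{\bar\omega}\vartheta$ and put $b=\vartheta/\alpha$. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\omega$, and set
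$$p_*=\alpha(0,\chi),\qquad y_d=-\Delta p_* .$$
The projection of $(0,1)$ onto $K$ is the origin, so (2.1) holds with $u_*=0$ and $y_*=0$.

The adjoint state of the constant control $a_n^\pm$ is $p_n^\pm=p_*-\vartheta a_n^\pm$, and $p_n^\pm\to p_*$ in $X$. On $\omega$,
$$\alpha^{-1}p_n^--a_n^+=\big(t_n(b-1),\ 1+t_n^2(b+1)\big).$$
For $n\ge2$, the normal cone of $K$ at $a_n^+$ is generated by $(t_n+t_{n+1},1)$ and $(t_n+t_{n-1},1)$. The displayed vector lies in the interior of this cone if
$$1+\frac1{n+1}<\frac{b-1}{1+t_n^2(b+1)}<1+n .$$
Since $b$ is bounded and $\min_{\bar\omega}b>2$, these inequalities hold throughout $\omega$ for all large $n$. Then $P(p_n^-)=\alpha a_n^+$ and $G(p_n^-)=0$ on $\omega$. The Newton step from $p_n^-$ therefore produces the control $a_n^+$ and the adjoint state $p_n^+$. By symmetry, the step from $p_n^+$ produces $p_n^-$. □

For the same data, Algorithm 2 with the subspace search converges superlinearly from every initial control, by Theorem 3.4(c).

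## References

Acerbi, E. & Fusco, N. (1988) An approximation lemma for $W^{1,p}$ functions. *Material Instabilities in Continuum Mechanics* (J. M. Ball ed.). Oxford University Press, pp. 1–5.

Alphonse, A., Dvurechensky, P., Papadopoulos, I. P. A. & Sirotenko, C. (2025) LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468.

Bechtold, F., Harang, F. A. & Kern, H. (2023) A multiparameter stochastic sewing lemma and the regularity of local times associated to Gaussian sheets. arXiv:2307.11527.

Birman, M. Š. & Solomjak, M. Z. (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, **2**, 295–317.

Bolte, J., Daniilidis, A. & Lewis, A. (2009) Tame functions are semismooth. *Math. Program.*, **117**, 5–19.

Bouleau, N. & Hirsch, F. (1991) *Dirichlet Forms and Analysis on Wiener Space*. Berlin: de Gruyter.

Catellier, R. & Gubinelli, M. (2016) Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, **126**, 2323–2366.

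Davie, A. M. (2007) Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, **2007**, rnm124.

De Los Reyes, J. C. & Kunisch, K. (2009) Optimal control of partial differential equations with affine control constraints. *Control Cybernet.*, **38**, 1217–1250.

Evans, L. C. & Gariepy, R. F. (1992) *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

Gerencsér, M. (2020) Regularisation by regular noise. arXiv:2009.08418.

Hintermüller, M., Ito, K. & Kunisch, K. (2003) The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, **13**, 865–888.

Hinze, M. & Vierling, M. (2012) The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optim. Methods Softw.*, **27**, 933–950.

Kummer, B. (1988) Newton's method for non-differentiable functions. *Advances in Mathematical Optimization* (J. Guddat *et al.* eds). Berlin: Akademie-Verlag, pp. 114–125.

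Kunisch, K. & Lu, X. (2013a) Optimal control for an elliptic system with convex polygonal control constraints. *IMA J. Numer. Anal.*, **33**, 875–897.

Kunisch, K. & Lu, X. (2013b) Optimal control for elliptic systems with pointwise Euclidean norm constraints on the controls. *Math. Program.*, **142**, 461–483.

Narkiss, G. & Zibulevsky, M. (2005) Sequential subspace optimization method for large-scale unconstrained problems. Report CCIT 559, Technion.

Phelps, R. R. (1978) Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.*, **77**, 523–531.

Shapiro, A. (1994) Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, **81**, 203–204.

Shaposhnikov, A. V. (2016) Some remarks on Davie's uniqueness theorem. *Proc. Edinb. Math. Soc.*, **59**, 1019–1035.

Ulbrich, M. (2003) Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.*, **13**, 805–842.

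Ulbrich, M. (2011) *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*. Philadelphia: SIAM.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Wachsmuth, D. (2026) A globalized inexact semismooth Newton method for strongly convex optimal control problems. *J. Nonsmooth Anal. Optim.*, **6**, 15574.

Winther, R. (1980) Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, **17**, 14–17.
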